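# How Much Feedback Does Online Fine-Tuning Need? The Exact Exponent for Every Learnable Reward Class

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative model fine-tuned with a KL penalty of weight $\alpha$ may have to produce designs whose initial probability is exponentially small in $1/\alpha$. We determine how much reward feedback this takes, in the worst case over pre-trained models. For every learnable reward class, the number of queries needed to reach accuracy $\varepsilon$ in $K$ rounds is
$$\exp\Big(\tfrac1\alpha\max\big\{0,\ \Delta_N-\varepsilon,\ \tfrac{\Delta_P-\varepsilon}{K}\big\}+o\big(\tfrac1\alpha\big)\Big),$$
where $\Delta_N\le\Delta_P$ are two combinatorial thresholds of the class. The same formula holds with prompts. With unlimited rounds, only three rates occur at small $\varepsilon$: $\Theta(1)$, $\Theta(1/\alpha)$ and $e^{\Theta(1/\alpha)}$. We also show that optimistic KL-regularized fine-tuning is feedback efficient whenever any method is, including on classes of infinite eluder dimension.

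## 1 Introduction

A pre-trained diffusion model describes which proteins, molecules or images are plausible. Fine-tuning moves it toward those with high reward, while a KL penalty keeps it on the feasible set. When rewards come from a laboratory, two resources are scarce: measurements, and the rounds in which they are ordered.

Uehara et al. (2024) proposed SEIKO for this setting. It alternates between collecting feedback and fine-tuning on an optimistic reward. They bounded its regret for linear rewards, and found that four rounds of feedback outperform non-adaptive baselines in practice. This leaves three questions. Which reward classes can be fine-tuned with little feedback? How much does each extra round save? And could another method succeed where optimism fails?

Existing bounds do not decide these questions. For general classes, they scale either with an eluder dimension, which is infinite even for thresholds, or exponentially in $1/\alpha$. Neither dependence is always necessary.

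Our main contribution is an answer to all three, in terms of two configurations. In a *peak system*, each of many reward functions beats all the others at its own design. In a *needle system*, the others also nearly agree there, so a miss says almost nothing about where to look next. Let $\Delta_P$ and $\Delta_N$ be the supremal margins at which the class contains arbitrarily large systems of each kind. These two numbers determine the exponent of the feedback complexity exactly. For small fixed $\varepsilon$, they split all learnable classes as follows.

| Class | $K$ rounds, $K$ fixed | Unlimited rounds | Example |
|---|---|---|---|
| $\Delta_P=0$ | $\Theta(1)$ | $\Theta(1)$ | linear, monotone |
| $\Delta_N=0<\Delta_P$ | $e^{(\Delta_P-\varepsilon+o(1))/(\alpha K)}$ | $\Theta(1/\alpha)$ | two unknown cutoffs |
| $\Delta_N>0$ | $e^{\Theta(1/\alpha)}$ | $e^{(\Delta_N-\varepsilon+o(1))/\alpha}$ | clipped ReLU neurons |

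## 2 Related Works

**Fine-tuning diffusion models.** We adopt the objective, the feedback model and the optimistic loop of Uehara et al. (2024). The computational cost of fine-tuning is studied by Foster et al. (2025) for sampling oracles and by Moitra et al. (2026) for score oracles. We count only feedback.

**KL-regularized bandits.** Zhao et al. (2025) prove logarithmic regret proportional to $1/\alpha$, an eluder dimension and $\log|\mathcal F|$. Wang et al. (2026) remove the eluder dimension at the price of a factor $e^{2/\alpha}$. Ji et al. (2026) obtain nearly matching bounds for multi-armed bandits. These works give fast rates in the accuracy. In contrast, we determine the dependence on $\alpha$ and on the number of rounds, class by class.

**Bandit learnability.** No finite-character dimension characterizes ordinary bandit learnability (Brukhim et al., 2025), because one informative arm can reveal the answer. Hanneke and Wang (2024) and Chen et al. (2024) give non-combinatorial characterizations, with exponential gaps in general. The feasible set removes this obstruction in our problem, since the pre-trained model may exclude the informative arm. Pacchiano et al. (2023) separate adaptive from planned experiments on a particular class.

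**Star numbers.** Our needle number is a one-sided, real-valued variant of the star number of Hanneke and Yang (2015); see also Hanneke (2024). Foster et al. (2021) bound structured bandit regret by a two-sided star number together with an estimation term. Our bound is matched polynomially by a lower bound and has no estimation term.

**Techniques.** The leave-one-out step in Lemma 1 is familiar from active learning. Li et al. (2022) use Ramsey's theorem to relate star and eluder dimensions. We also use reweighting in the style of Clarkson (1995), approximate interpolation (Anthony and Bartlett, 2000) and Scheffé tests (Devroye and Lugosi, 2001).

## 3 Preliminaries

**Bandits.** Let $\mathcal X\subseteq\mathbb R^d$ be a Borel design space. The unknown reward $r$ belongs to a known class $\mathcal F$ of measurable functions $\mathcal X\to[0,1]$. We take $\mathcal F$ countable to avoid measurability issues. The pre-trained model has law $p$, and its support is the feasible set. A query at a feasible $x$ returns $r(x)$ plus independent $\mathcal N(0,1)$ noise. An infeasible query returns only noise.

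**Diffusion models.** For $\alpha\in(0,1]$ and bounded $u$, put
$$V(u)=\alpha\log\mathbb E_p\,e^{u/\alpha},\qquad \pi_u=e^{(u-V(u))/\alpha}\,p .$$
Solving the KL-regularized control problem with terminal reward $u$ gives a diffusion with terminal law $\pi_u$ (Uehara et al., 2024, Theorem 1 with $\beta=0$). We therefore work directly with these laws. Our lower bounds use finitely supported $p$, which are terminal laws of mixtures of Brownian bridges.

**Notation.** The value of a model $\pi$ under reward $f$ is
$$J_f(\pi)=\mathbb E_\pi f-\alpha\,\mathrm{KL}(\pi\|p)=V(f)-\alpha\,\mathrm{KL}(\pi\|\pi_f),$$
and its regret is $\mathrm{Reg}(\pi)=V(r)-J_r(\pi)$. Direct substitution gives, whenever $\pi_u(A)>0$,
$$J_f\big(\pi_u(\cdot\mid A)\big)=V(u)-\mathbb E_{\pi_u}[u-f\mid A]+\alpha\log\pi_u(A),\tag{1}$$
$$u\le u'\ \Longrightarrow\ \pi_u\le e^{(V(u')-V(u))/\alpha}\,\pi_{u'} .\tag{2}$$
All proofs are in Appendix A.

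## 4 Problem Statement: The Feedback Complexity of Fine-Tuning

A learner knows $\mathcal F$, $p$ and $\alpha$. In each round it submits a batch of queries and then sees the answers. For $\varepsilon\in(0,1]$, let $n_K(\varepsilon,\alpha)$ be the least $n\ge1$ with the following property. For every $p$, some learner using at most $n$ queries and $K$ rounds outputs $\hat\pi$ with
$$\Pr[\mathrm{Reg}(\hat\pi)\le\varepsilon]\ge 2/3\qquad\text{for every }r\in\mathcal F.$$
We write $n_\infty$ when rounds are unlimited. Even in one round, the learner need not draw its queries from $p$.

Recall that $\mathcal F$ *$\gamma$-shatters* $x_1,\dots,x_m$ if there are numbers $c_i$ such that every $\sigma\in\{\pm1\}^m$ has an $f\in\mathcal F$ with $\sigma_i(f(x_i)-c_i)\ge\gamma$ for all $i$.

**Assumption 1 (Learnability).** For every $\gamma>0$, the $\gamma$-shattered sets have bounded size.

This is the usual condition for supervised regression. It is also necessary here.

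**Proposition 1.** *Fix $\alpha$. Assumption 1 holds if and only if $n_\infty(\varepsilon,\alpha)<\infty$ for all $\varepsilon$.*

**Definition 1 (Peaks and needles).** Let $\Delta>0$. Pairs $(x_i,f_i)\in\mathcal X\times\mathcal F$, $i\le m$, form a *peak system* of height $\Delta$ if
$$f_i(x_i)\ge f_j(x_i)+\Delta\qquad(j\ne i).$$
They form a *needle system* of height $\Delta$ if there are numbers $c_i$ with
$$f_i(x_i)\ge c_i+\Delta,\qquad |f_j(x_i)-c_i|\le\frac{\Delta}{4\sqrt m}\qquad(j\neq i).$$
The *peak number* $\rho(\Delta)$ and the *needle number* $s(\Delta)$ are the suprema of the possible sizes $m$. With $\sup\emptyset=0$, set
$$\Delta_P=\sup\{\Delta:\rho(\Delta)=\infty\},\qquad\Delta_N=\sup\{\Delta:s(\Delta)=\infty\}.$$

Both properties pass to subsystems. A needle system is a peak system of height $\Delta-\Delta/(4\sqrt m)$, so $0\le\Delta_N\le\Delta_P\le1$.

## 5 Algorithm

Algorithm 1 is the batched SEIKO loop with $\beta=0$. Its optimistic reward is the upper envelope of the functions that fit the data.

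> **Algorithm 1.** Input: $U_0:\mathcal X\to[0,1]$, batch size $M$, rounds $K$, tolerance $\delta$. Write $\pi_t=\pi_{U_t}$. For $t=1,\dots,K$:
> 1. Draw a list $S_t$ of $M$ independent designs from $\pi_{t-1}$, and obtain reward estimates $\bar y$.
> 2. Set $\mathcal F_t=\{g\in\mathcal F:|g-\bar y|\le\delta\text{ on }S_t\}$ and $U_t=\min\{U_{t-1},\sup_{g\in\mathcal F_t}g\}$. If $\mathcal F_t$ is empty, keep $U_t=U_{t-1}$.
> 3. Fine-tune the model to $\pi_t$.

### 5.1 Data Collection Phase

A *$\delta$-oracle* answers each design $x$ with an arbitrary number within $\delta$ of $r(x)$. Suppose a procedure submits $Q$ designs, and we answer each by averaging
$$\lceil 2\delta^{-2}\log(2Q/\kappa)\rceil\tag{3}$$
noisy queries in the same round. With probability at least $1-\kappa$, every average is within $\delta$. The run then agrees with one in which inaccurate averages are replaced by $r(x)$. It therefore suffices to analyze $\delta$-oracles.

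### 5.2 Reward Model Update

Only overestimates can mislead an optimistic learner. When $s(\Delta)<\infty$, the tolerance
$$\delta(\Delta)=\frac{\Delta}{8\sqrt{s(\Delta)+1}}$$
removes overestimates larger than $\Delta$ from all but an expected $s(\Delta)/M$ fraction of the sampled model.

### 5.3 Diffusion Model Update

The update may move the model onto that small remaining fraction. By (2), it can magnify a region by a factor $\Lambda$ only if $V(U_t)$ falls by at least $\alpha\log\Lambda$. Since $V(U_t)\in[0,1]$, this cannot happen often. This argument replaces the eluder dimension.

### 5.4 Initialization and Output

The exact exponent needs two additions. Before any feedback, we split $\mathcal F$ into a few layers, each with an envelope that is not too loose. At the end, we optimize over all models covered by the data.

> **Algorithm 2.** Input: $\varepsilon$, $K$, and parameters $a>\Delta_N$, $b>\Delta_P$, $0<\eta\le\varepsilon/4$. Set
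> $$\lambda=\max\Big\{2\eta,\ a-\varepsilon+7\eta,\ \frac{b-\varepsilon+7\eta}{K}\Big\},\quad \Lambda=e^{\lambda/\alpha},\quad M=\lceil e^{(\lambda+\eta)/\alpha}\rceil,\quad\delta=\min\{\delta(a),\eta/4\}.$$
> 1. Start from $\mathcal G_1=\mathcal F$. While $\mathcal G_j\ne\emptyset$, put $W_j=\sup_{g\in\mathcal G_j}g$ and
> $$\mathcal G_{j+1}=\Big\{g\in\mathcal G_j:\ \pi_{W_j}(g>W_j-b-\eta)<\frac{e^{-\eta/\alpha}}{4\rho(b)}\Big\}.$$
> 2. Run Algorithm 1 in parallel from each $U_0=W_j$.
> 3. Take $\hat f\in\mathcal F$ within $\delta$ of all answers; if there is none, output $p$. Output a maximizer of $J_{\hat f}$ over
> $$\Pi=\{\pi:\pi\le\Lambda\nu\text{ for some model }\nu\text{ sampled in step 2}\}.$$

## 6 Regret Guarantees

Our main theorem identifies the exponent for every learnable class, accuracy and number of rounds.

**Theorem 1 (Exact exponent).** *Under Assumption 1, for every $\varepsilon\in(0,1]$ and $K\in\{1,2,\dots,\infty\}$,*
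$$\lim_{\alpha\to0}\ \alpha\log n_K(\varepsilon,\alpha)=\max\Big\{0,\ \Delta_N-\varepsilon,\ \frac{\Delta_P-\varepsilon}{K}\Big\}.$$

The second term is the cost of unguided search, which rounds cannot reduce. The third is the cost of a search in which misses are informative, and it divides evenly among the rounds. The upper bound shows that no other structure in $\mathcal F$ can raise the exponent. If $\Delta_N>\varepsilon$, rounds beyond $\lceil(\Delta_P-\varepsilon)/(\Delta_N-\varepsilon)\rceil$ do not lower it.

When $\Delta_N=0$, we can determine the rate with unlimited rounds up to constants.

**Theorem 2 (Three regimes).** *Under Assumption 1, exactly one of the following holds. Asymptotics are as $\alpha\to0$, and constants depend on $\mathcal F$ and $\varepsilon$.*

1. *$\Delta_P=0$. Then $\sup_\alpha n_1(\varepsilon,\alpha)<\infty$ for every $\varepsilon$.*
2. *$\Delta_N=0<\Delta_P$. Then $n_\infty(\varepsilon,\alpha)=\Theta(1/\alpha)$ for every $\varepsilon<\Delta_P$. For such $\varepsilon$, a budget polynomial in $1/\alpha$ requires, and is achievable with, $\Theta\big(\frac{1}{\alpha\log(1/\alpha)}\big)$ rounds.*
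3. *$\Delta_N>0$. Then $n_\infty(\varepsilon,\alpha)=e^{(\Delta_N-\varepsilon+o(1))/\alpha}$ for every $\varepsilon<\Delta_N$.*

The next result is non-asymptotic and does not use Assumption 1.

**Theorem 3 (Regret of optimism).**

(a) *Suppose $s(\Delta)<\infty$. With $U_0\equiv1$, $\delta=\delta(\Delta)$ and a $\delta$-oracle, Algorithm 1 satisfies*
$$\mathbb E\Big[\frac1K\sum_{t=1}^K\mathrm{Reg}(\pi_t)\Big]\le\Delta+\frac1{\alpha K}+\frac{e\,s(\Delta)}{M}.$$

(b) *Let $s=s(\varepsilon/2)<\infty$ and $B=Ke^{2/(\alpha K)}s/\varepsilon$. Algorithm 1 achieves $n_K(\varepsilon,\alpha)\le C s\varepsilon^{-2}B\log(2B)$ for a universal $C$. In particular,*
$$n_\infty(\varepsilon,\alpha)=\tilde O\Big(\frac{s(\varepsilon/2)^2}{\alpha\varepsilon^3}\Big).$$

(c) *For $\varepsilon\le1/10$, we have $n_\infty(\varepsilon,\alpha)\ge\frac18\min\{s(10\varepsilon),\lfloor e^{\varepsilon/\alpha}\rfloor\}$.*

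**Corollary 1 (Optimism is universal).** *For a sequence of classes $\mathcal F_d$, the following are equivalent:*

- *some method needs only $\mathrm{poly}(d,1/\varepsilon,1/\alpha)$ queries;*
- *Algorithm 1 needs only $\mathrm{poly}(d,1/\varepsilon,1/\alpha)$ queries;*
- *$s(\Delta)\le\mathrm{poly}(d,1/\Delta)$ for all $\Delta\in(0,1]$.*

**Remark 1 (Eluder dimension).** In a needle system, take $i<m$. The functions $f_i$ and $f_m$ differ by more than $\Delta/2$ at $x_i$, and by at most $\Delta/2$ in Euclidean norm on $x_1,\dots,x_{i-1}$. So $s(\Delta)-1$ is at most the eluder dimension at scale $\Delta/2$ (Russo and Van Roy, 2013). The gap is infinite in Example 2 below.

Finally, consider prompts $z$ drawn from an unknown distribution, with a known model $p(\cdot\mid z)$ and rewards $r(z,x)$. Each query uses a fresh prompt and a single design, chosen by a randomized rule fixed at the start of the round. Regret is averaged over $z$.

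**Theorem 4 (Prompts).** *Suppose Assumption 1 holds for $\mathcal F$ as a class on pairs $(z,x)$. Define $\rho$, $s$, $\Delta_P$ and $\Delta_N$ using only systems whose points share one prompt. Then the formula of Theorem 1 holds unchanged.*

## 7 Examples

We use rational parameters throughout, so that the classes are countable.

**Example 1 (Linear models).** Let $\mathcal F$ lie in a $d$-dimensional linear space. It is totally bounded in the supremum norm, and the functions of a peak system are $\Delta$-separated, so $\Delta_P=0$. For a needle system, the matrix $A_{ij}=(f_i(x_j)-c_j)/(f_i(x_i)-c_i)$ has rank at most $d+1$, trace $m$, and $\|A\|_F^2\le17m/16$. Since $(\operatorname{tr}A)^2\le\operatorname{rank}(A)\|A\|_F^2$, we get $s(\Delta)\le\frac{17}{16}(d+1)$.

**Example 2 (Monotone responses).** Let $\mathcal F$ be the nondecreasing step functions of a known real descriptor. The eluder dimension is infinite. Sorting a peak system by the descriptor gives $f_i(x_i)\ge f_{i-1}(x_i)+\Delta\ge f_{i-1}(x_{i-1})+\Delta$. Hence $\rho(\Delta)\le1+1/\Delta$, and one round of bounded size suffices.

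**Example 3 (Two unknown cutoffs).** On $\mathbb R^2$, fix $\omega\in(0,1/2)$ and let
$$f_\tau(x)=\omega\,\mathbf 1\{x^{(1)}\ge\tau_1\}+(1-\omega)\,\mathbf 1\{x^{(2)}\ge\tau_2\}.$$
The choice $x_i=\tau^{(i)}=(i,-i)$ gives peak systems of height $\omega$.

Conversely, by Ramsey's theorem, any large peak system contains three pairs on which each indicator's value at $(f_i,x_j)$ depends only on whether $j<i$, $j=i$ or $j>i$. Nested sets cannot produce the pattern $(0,1,0)$. So the two patterns must be $(0,1,1)$ and $(1,1,0)$, and the two margins are $\omega$ and $1-\omega$. They are unequal, which rules out large needle systems.

Thus $\Delta_P=\omega$ and $\Delta_N=0$. For $\omega=1/3$ and $\varepsilon=1/30$, one round costs $e^{(0.3+o(1))/\alpha}$ queries, four rounds cost $e^{(0.075+o(1))/\alpha}$, and unlimited rounds cost $\Theta(1/\alpha)$.

**Example 4 (Neurons).** A function $\min\{1,(\theta^\top x-\tau)_+\}$ on $\mathbb R^2$ can equal $1$ at one of finitely many points on a circle and $0$ at the others. So $\Delta_N=1$, and the exponent is $1-\varepsilon$ for every $K$.

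## 8 Conclusion

Two thresholds determine the exponent of the feedback needed for fine-tuning and the benefit of each round. The needle number alone decides whether polynomial feedback is possible, and optimism achieves it when it is.

Our results concern the worst-case pre-trained model, and a particular model can be much easier. We also treat envelopes and fine-tuning steps as exact and free. An analogous formula for a fixed model, or under limited computation, remains open.

## Impact Statement

This work is theoretical. It may help in deciding how to divide an experimental budget among rounds.

## A Proofs

### A.1 Preliminary

For a run of Algorithm 1, write $w_t=V(U_t)-V(r)$ and $D_t=V(U_{t-1})-V(U_t)$.

**Lemma 1 (One round).** *Let $s=s(\Delta)<\infty$ and $\delta\le\delta(\Delta)$. For a list $S$ of designs, define*
$$O(S)=\{x:\ \exists g\in\mathcal F\text{ with }|g-r|\le2\delta\text{ on }S\text{ and }g(x)\ge r(x)+\Delta\}.$$
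*If $S$ consists of $M$ independent draws from $\nu$, then $\mathbb E\,\nu(O(S))\le s/M$.*

*Moreover, suppose Algorithm 1 has a $\delta$-oracle and $U_0\ge r$. Then $r\le U_t\le U_{t-1}$ and*
$$\mathrm{Reg}(\pi_t)\le\Delta-w_t+e^{D_t/\alpha}\xi_t,\qquad\text{where }\xi_t=\pi_{t-1}(O(S_t)).\tag{4}$$

*Proof.* Draw $M+1$ points, and call one *exposed* if it lies in $O(\cdot)$ of the others. Suppose $s+1$ points were exposed. With their witnesses and $c_i=r(x_i)$, they would form a needle system, because $2\delta\le\Delta/(4\sqrt{s+1})$. So at most $s$ are exposed. By symmetry, the last is exposed with probability at most $s/(M+1)$.

With a $\delta$-oracle we have $r\in\mathcal F_t$, so $U_t\ge r$. Every $g\in\mathcal F_t$ is within $2\delta$ of $r$ on $S_t$, so $\{U_t>r+\Delta\}\subseteq O(S_t)$. By (1),
$$\mathrm{Reg}(\pi_t)=-w_t+\mathbb E_{\pi_t}[U_t-r]\le-w_t+\Delta+\pi_t(O(S_t)).$$
Now apply (2). ∎

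**Lemma 2 (Random competitors).** *Let $\rho=\rho(b)<\infty$. If $(x,f)$ and $(x',f')$ are i.i.d. in $\mathcal X\times\mathcal F$, then $\Pr[f'(x)>f(x)-b]\ge1/(4\rho)$.*

*Proof.* Draw $2\rho$ i.i.d. pairs. The indices $i$ with $f_i(x_i)\ge f_j(x_i)+b$ for all $j\ne i$ form a peak system, so there are at most $\rho$ of them. Hence index $1$ fails this condition with probability at least $1/2$. Take a union bound over $j$. ∎

We use one published estimate (Alon et al., 1997, Lemma 3.5). *Under Assumption 1, for each $\gamma>0$, the restriction of $\mathcal F$ to any $N\ge2$ points has a supremum-norm $\gamma$-cover of size at most $\exp(C\log^2N)$.* Here $C$ depends only on $\gamma$ and the largest size of a $\gamma/4$-shattered set. Below, $C$ may change between occurrences.

**Lemma 3 (Generalization).** *Let Assumption 1 hold, and fix $\gamma>0$ and $u,k\ge0$. With probability at least $1-1/N$ over $N\ge2$ independent draws from $\nu$, the following holds. Every $g\in\mathcal F$ with $|g-r|>u$ on at most $k$ draws satisfies*
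$$\nu(|g-r|>u+2\gamma)\le\frac{8k+C\log^2N}{N},\qquad C=C(\mathcal F,\gamma).$$

*Proof.* Let $e^H$ bound the size of a $\gamma$-cover on $2N$ points. Define $\tau$ by $\tau N=8k+16(H+\log2N)$. Suppose some such $g$ has $\nu(|g-r|>u+2\gamma)>\tau$. By Chebyshev's inequality, with probability at least $1/2$ a second sample of size $N$ has at least $\tau N/2$ points in this set.

Let $h$ approximate $g$ in a cover of the combined sample, and mark the points where $|h-r|>u+\gamma$. The first sample has at most $k$ marks, and the second has at least $\tau N/2\ge4k$. So the total number of marks $T$ is at least $\tau N/2$, and the second sample leads by at least $T/2$.

Now swap corresponding points of the two samples at random. For fixed $h$, the lead is a sum of at most $T$ independent signs. By Hoeffding's inequality, the event has probability at most $e^{-T/8}\le e^{-\tau N/16}$. The total failure probability is at most $2e^{H-\tau N/16}\le1/N$. ∎

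**Lemma 4 (Selection).** *Let Assumption 1 hold, and let $\delta\le\eta/4$ and $\Lambda>1$. Suppose $M\ge2$ designs are drawn from each of $m$ adaptively chosen models with bounded densities relative to $p$, and are answered by a $\delta$-oracle. If $M\ge C(\mathcal F,\eta)\Lambda\log^2M$, then with probability at least $1-m/M$, step 3 of Algorithm 2 outputs $\hat\pi$ with*
$$\mathrm{Reg}(\hat\pi)\le\inf_{\pi\in\Pi}\mathrm{Reg}(\pi)+4\eta.$$

*Proof.* We have $|\hat f-r|\le\eta/2$ on all samples. Apply Lemma 3 to each batch, conditionally on the past, with $u=\eta/2$, $\gamma=\eta/4$ and $k=0$. This gives $\nu(|\hat f-r|>\eta)\le\eta/\Lambda$ for every sampled $\nu$. Hence $|J_{\hat f}-J_r|\le2\eta$ on $\Pi$, and the bound follows.

It remains to see that a maximizer exists. For a given $\nu$, let $q=\min\{\Lambda\nu,c\,\pi_{\hat f}\}$, with $c$ chosen to give mass one. For $\pi\le\Lambda\nu$,
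$$\mathrm{KL}(\pi\|\pi_{\hat f})-\mathrm{KL}(q\|\pi_{\hat f})\ge\int\log\frac{dq}{c\,d\pi_{\hat f}}\,d(\pi-q)\ge0,$$
because the integrand is nonpositive and vanishes wherever $q<\Lambda\nu$. ∎

The lower bounds reduce fine-tuning to search.

**Lemma 5 (Identification).** *Given a peak system of height $\Delta$ and size $m$, let $p(x_j)\propto e^{-f_j(x_j)/\alpha}$. If $r=f_i$ and $\mathrm{Reg}(\pi)\le\varepsilon$, then*
$$\pi(x_i)\ge1-\frac{\varepsilon+\alpha\log m}{\Delta}.$$

*Proof.* The points $x_j$ are distinct, and finite regret forces $\pi$ to be supported on them. For a constant $c$ that does not depend on $\pi$,
$$J_{f_i}(\pi)=c+\sum_j\pi(x_j)\big(f_i(x_j)-f_j(x_j)\big)+\alpha\,\mathrm{Ent}(\pi)\le c-\Delta(1-\pi(x_i))+\alpha\log m,$$
where $\mathrm{Ent}$ is Shannon entropy. The point mass at $x_i$ has value $c$. ∎

**Lemma 6 (Needle search).** *Let the feasible set consist of the points of a needle system of height at most $1$ and size $m\ge2$. Let $r=f_i$ with $i$ uniform. Then any procedure with $n$ queries guesses $i$ with probability at most $1/m+\sqrt{n/(2m)}$.*

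*Proof.* Let $P_i$ be the law of the transcript under $f_i$. Let $P_0$ be its law when $x_j$ has mean $c_j$, and let $N_i$ count the queries at $x_i$. Since $|f_i(x_i)-c_i|\le5/4$, the chain rule gives
$$\mathrm{KL}(P_0\|P_i)\le\frac12\Big(\frac{25}{16}\mathbb E_0N_i+\frac n{16m}\Big).$$
The average over $i$ is at most $n/m$. Under $P_0$, the average success probability is at most $1/m$. Pinsker's and Jensen's inequalities finish the proof. ∎

### A.2 Proof of Proposition 1

Under Assumption 1, apply Lemma 4 and (3) with $\nu=p$ and $\Lambda=e^{1/\alpha}$. Then $\pi_r\in\Pi$, so $n_1(\varepsilon,\alpha)<\infty$.

Conversely, suppose arbitrarily large sets are $\gamma$-shattered. Let $p$ be uniform on $t$ such points, and draw $N=\lfloor e^{t/64}\rfloor$ random sign vectors. An ordered pair of them shows the pattern $(+,-)$ on fewer than $t/8$ coordinates with probability at most $e^{-t/32}$. So we can fix $N$ vectors for which this never happens.

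Take two of the corresponding functions, with $V(f)\le V(f')$. On at least $t/8$ points, $\pi_f\ge e^{2\gamma/\alpha}\pi_{f'}$. Also $\pi_{f'}\ge e^{-1/\alpha}/t$ at every point. Thus
$$\mathrm{TV}(\pi_f,\pi_{f'})\ge\tau:=\tfrac18(e^{2\gamma/\alpha}-1)e^{-1/\alpha}.$$
If $\varepsilon<\alpha\tau^2/2$, Pinsker's inequality puts any model of regret at most $\varepsilon$ at distance less than $\tau/2$ from $\pi_r$. Such a model identifies $r$ among the $N$ functions. Each query contributes at most $1/2$ to any pairwise KL divergence, so Fano's inequality gives $n/2+\log2\ge\frac23\log N$. Let $t\to\infty$. ∎

### A.3 Proof of Theorem 1

**Upper bound.** Fix a finite $K$ and the parameters $a,b,\eta$ of Algorithm 2. Write $\rho=\rho(b)$ and $\theta=e^{-\eta/\alpha}$. Take $\alpha$ small enough that $\alpha\log(4\rho)\le\eta$. We show that, with a $\delta$-oracle, the regret is at most $\varepsilon$ with probability $1-o(1)$, uniformly in $p$ and $r$.

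*Step 1: there are at most $L=\lfloor2/\eta\rfloor+1$ layers.* Suppose $\mathcal G_{j+1}\ne\emptyset$, and let $A=\{W_{j+1}>W_j-\eta\}$. We claim that $\pi_{W_j}(A)<\theta$.

If not, draw $x\sim\pi_{W_j}(\cdot\mid A)$. Let $f$ be the first member of $\mathcal G_{j+1}$, in a fixed enumeration, with $f(x)>W_j(x)-\eta$. Apply Lemma 2, in which $f'$ is independent of $x$. It yields a fixed $g\in\mathcal G_{j+1}$ with
$$\pi_{W_j}(g>W_j-b-\eta\mid A)\ge\frac1{4\rho}.$$
Multiplying by $\pi_{W_j}(A)\ge\theta$ contradicts the definition of $\mathcal G_{j+1}$. This proves the claim.

Since $W_{j+1}\le W_j$, the claim gives
$$e^{(V(W_{j+1})-V(W_j))/\alpha}=\mathbb E_{\pi_{W_j}}e^{(W_{j+1}-W_j)/\alpha}\le2\theta.$$
So $V(W_j)$ falls by at least $\eta-\alpha\log2\ge\eta/2$ per layer. It lies in $[0,1]$, which bounds the number of layers.

*Step 2: $\Pi$ contains a good model.* Consider the run for the index $j$ with $r\in\mathcal G_j\setminus\mathcal G_{j+1}$. In this run,
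$$U_0\ge r,\qquad\pi_0(r>U_0-b-\eta)\ge\frac{\theta}{4\rho}\ge e^{-2\eta/\alpha}.\tag{5}$$
Apply Lemma 1 with $\Delta=a$. By Markov's inequality, $\Lambda\xi_t\le\eta$ for all $t$, except with probability at most $K\Lambda s(a)/(\eta M)=o(1)$. Assume this event. The models $\pi_0,\dots,\pi_{K-1}$ are all sampled, and there are three cases.

- **$w_{K-1}\le\lambda$.** By (2), $\pi_r\le\Lambda\pi_{K-1}$. So $\Pi$ contains a model of regret $0$.

- **$w_0>K\lambda$.** Condition $\pi_0$ on the event in (5). The result lies in $\Pi$ because $\lambda\ge2\eta$. By (1), its value is at least $V(U_0)-b-3\eta$. Its regret is therefore at most $b+3\eta-K\lambda\le\varepsilon-4\eta$.

- **$w_0\le K\lambda$ and $w_{K-1}>\lambda$.** Then $K\ge2$ and $\sum_{t=1}^{K-1}D_t<(K-1)\lambda$. So some $t\in\{1,\dots,K-1\}$ has $D_t<\lambda$. Also $w_t\ge w_{K-1}>\lambda$. By (4), the model $\pi_t\in\Pi$ has regret at most $a-\lambda+\eta\le\varepsilon-4\eta$.

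*Step 3: selection and cost.* We have $M/(\Lambda\log^2M)\to\infty$. So Lemma 4 gives regret at most $\varepsilon$, except with further probability $LK/M=o(1)$. There are at most $LKM$ designs. Since $\delta$ does not depend on $\alpha$, replication (3) with $\kappa=1/6$ costs a factor $O(1/\alpha)$. Hence
$$\limsup_{\alpha\to0}\alpha\log n_K\le\lambda+\eta.$$
Let $\eta\downarrow0$, $a\downarrow\Delta_N$ and $b\downarrow\Delta_P$. For unlimited rounds, use $n_\infty\le n_K$ and let $K\to\infty$.

**Lower bound from needles.** Suppose $a>\varepsilon$ and $s(a)=\infty$. Fix $0<\eta<a-\varepsilon$, and take a needle system of height $a$ and size $m=\lfloor e^{(a-\varepsilon-\eta)/\alpha}\rfloor$. It is a peak system of height $a-o(1)$.

By Lemma 5, for small $\alpha$, a model of regret at most $\varepsilon$ under $f_i$ puts mass at least $\eta/2$ on $x_i$. One sample from the learner's output thus guesses $i$ with probability at least $\eta/3$. Lemma 6 gives $n_\infty\ge2m(\eta/3-1/m)^2$. Letting $\eta\to0$ and $a\to\Delta_N$ gives the term $\Delta_N-\varepsilon$ for every $K$.

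**Lower bound from peaks.** Suppose $b>\varepsilon$ and $\rho(b)=\infty$. Fix $0<\eta<b-\varepsilon$, and set
$$m=\lfloor e^{(b-\varepsilon-\eta)/\alpha}\rfloor,\qquad n=n_K(\varepsilon,\alpha),\qquad\zeta=\frac{\eta}{3\sqrt n}.$$
Take a very large peak system of height $b$. Color each index $i$ by $f_i(x_i)$, and each pair $i<j$ by $(f_i(x_j),f_j(x_i))$, all rounded to multiples of $\zeta$. Pigeonhole and Ramsey's theorem give a subsystem of size $m$ and numbers $u_-,u_0,u_+$ with
$$|f_i(x_j)-u_{\operatorname{sign}(j-i)}|\le\zeta\qquad\text{for all }i,j.$$

Use the model $p$ of Lemma 5. A sample from the learner's output guesses $i$ with probability at least $2\eta/3$. Now replace each mean $f_i(x_j)$ by $u_{\operatorname{sign}(j-i)}$. By Pinsker's inequality, the law of the transcript changes by at most $\zeta\sqrt n/2=\eta/6$ in total variation. So the success probability is still at least $\eta/2$.

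Fix all the noise and all other randomness. The guess then depends on $i$ only through its comparisons with the queried indices. One query has at most three outcomes, and one round has at most $2n+1$. Each sequence of outcomes yields a correct guess for at most one $i$. Averaging over $i$,
$$\eta m/2\le3^n,\qquad\text{and}\qquad\eta m/2\le(2n+1)^K\ \text{ if }K<\infty.\tag{6}$$
The second inequality gives the term $(\Delta_P-\varepsilon)/K$. The term $0$ follows from $n_K\ge1$. ∎

### A.4 Proof of Theorem 2

Part 3 is contained in Theorem 1.

**Part 1.** Let $\eta=\varepsilon/7$ and $\rho=\rho(\eta)<\infty$. We construct one model $\nu$ such that every $g\in\mathcal F$ has a model $\pi$ with
$$\pi\le\Lambda\nu,\qquad J_g(\pi)\ge V(g)-3\eta,\tag{7}$$
where $\Lambda$ does not depend on $\alpha$ or $p$. Lemma 4 and (3) then finish the proof with a single bounded batch.

If $\alpha\log(8\rho)>\eta$, take $\nu=p$, $\pi=\pi_g$ and $\Lambda=(8\rho)^{1/\eta}\ge e^{1/\alpha}$.

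Otherwise, split $\mathcal F$ into at most $1+1/\eta$ groups, on each of which $V$ varies by at most $\eta$. Let $\mathcal G$ be a finite subset of one group, and consider the game on $\mathcal G$ with payoff $H(f,g)=\pi_f(g>f-\eta)$. For every law $\mu$ on $\mathcal G$, Lemma 2 gives $\mathbb E_{f,g\sim\mu}H(f,g)\ge1/(4\rho)$. By the minimax theorem, some $\mu$ satisfies
$$\mathbb E_{f\sim\mu}H(f,g)\ge\frac1{4\rho}\qquad\text{for all }g\in\mathcal G.$$

Put $\nu=\mathbb E_{f\sim\mu}\pi_f$. For $g\in\mathcal G$, the set $T=\{f:H(f,g)\ge1/(8\rho)\}$ has $\mu(T)\ge1/(8\rho)$. Let $\pi$ be the average of $\pi_f(\cdot\mid g>f-\eta)$ over $f\sim\mu(\cdot\mid T)$. Then $\pi\le64\rho^2\nu$. By (1) and concavity of $J_g$,
$$J_g(\pi)\ge\min_{f\in\mathcal G}V(f)-\eta-\alpha\log(8\rho)\ge V(g)-3\eta.$$

To pass to the whole group, identify models with their densities in $L^2(p)$, and require $e^{-1/\alpha}\le d\nu/dp\le e^{1/\alpha}$. For fixed $g$, the pairs $(\nu,\pi)$ satisfying (7) with $\Lambda=64\rho^2$ form a bounded, closed, convex set. This set and its projection onto $\nu$ are weakly compact. We have just shown that these projections have the finite intersection property, so one $\nu$ serves the whole group. Averaging over groups gives (7) with $\Lambda=64\rho^2(1+1/\eta)$.

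**Part 2.** The lower bounds on queries and on rounds both follow from (6). Theorem 3(b), proved independently below, gives a polynomial budget with $K=\lceil1/(\alpha\log(1/\alpha))\rceil$.

It remains to prove $n_\infty=O(1/\alpha)$. A union bound over rounds would cost a logarithm, so we halve weights instead of eliminating functions. Set
$$\eta=\varepsilon/40,\qquad\delta=\delta(\eta),\qquad M=\lceil s(\eta)/\eta\rceil,\qquad K=\lceil1/(\alpha\eta)\rceil.$$
Call a round *accurate* if all its estimates are within $\delta$. Replicate so that each round is accurate with probability at least $1-\eta^2$. The cost per round does not depend on $\alpha$. If $I$ counts the inaccurate rounds, then $\mathbb EI\le\eta^2K$.

Let $\mathcal L$ be the set of multiples of $\eta$ in $[0,1]$, and take $\alpha$ small enough that $\alpha\log|\mathcal L|\le\eta$. Let $\mu=p\otimes\mathrm{Unif}(\mathcal L)$. We maintain weights $h_t(x,\ell)$, starting from $h_0=e^{\ell/\alpha}$, and write $Z_t=\int h_t\,d\mu$ and $q_t=h_t\mu/Z_t$. In round $t$, draw $M$ designs $S_t$ from the $x$-marginal of $q_{t-1}$, and form $\mathcal F_t$ as in Algorithm 1. Then halve the weights on
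$$B_t=\{(x,\ell):\ell>g(x)\text{ for all }g\in\mathcal F_t\}.$$

A pair with $\ell\le r(x)$ is halved only in inaccurate rounds. Keeping the largest such $\ell$ for each $x$ gives, for all $t$,
$$\alpha\log Z_t\ge V(r)-2\eta-\alpha I.\tag{8}$$
Also $Z_0\le e^{1/\alpha}$ and $Z_t=Z_{t-1}(1-q_{t-1}(B_t)/2)$. Therefore
$$\sum_{t=1}^Kq_{t-1}(B_t)\le2\log(Z_0/Z_K)\le4/\alpha+2I.$$
Let $E=\{(x,\ell):\ell\ge r(x)+\eta\}$. In an accurate round, $E\subseteq B_t\cup(O(S_t)\times\mathcal L)$, with $O$ defined at height $\eta$. By Lemma 1,
$$\frac1K\sum_{t=1}^K\mathbb E\,q_{t-1}(E)\le\frac4{\alpha K}+3\eta^2+\frac{s(\eta)}M\le8\eta.$$

If $\pi$ is the $x$-marginal of $q_t$, then $\mathrm{KL}(\pi\|p)\le\mathrm{KL}(q_t\|\mu)\le\mathbb E_{q_t}\ell/\alpha-\log Z_t$. With (8), this gives
$$\mathrm{Reg}(\pi)\le2\eta+\alpha I+\mathbb E_{q_t}[\ell-r]\le3\eta+\alpha I+q_t(E).$$
Output this marginal for a uniform $t\in\{0,\dots,K-1\}$. Since $\alpha\mathbb EI\le2\eta$, the expected regret is at most $13\eta<\varepsilon/3$. Markov's inequality finishes the proof. ∎

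### A.5 Proof of Theorem 3 and Corollary 1

With $U_0\equiv1$ and a $\delta$-oracle, we have $w_t\ge0$, $D_t\ge0$, $\sum_tD_t\le1$ and $\mathrm{Reg}(\pi_t)\le1$.

**(a)** At most $1/\alpha$ rounds have $D_t>\alpha$. In the others, (4) gives $\mathrm{Reg}(\pi_t)\le\Delta+e\,\xi_t$. Now use $\mathbb E\xi_t\le s(\Delta)/M$.

**(b)** Take $\Delta=\varepsilon/2$, $\delta=\delta(\Delta)$ and $M=\lceil24e^{2/(\alpha K)}s/\varepsilon\rceil$. The learner can compute each $D_t$, and at least $K/2$ rounds have $D_t\le2/K$. Output $\pi_t$ for a uniformly chosen such round. By (4),
$$\mathbb E\big(\mathrm{Reg}-\varepsilon/2\big)_+\le\frac2Ke^{2/(\alpha K)}\sum_t\mathbb E\xi_t\le\frac\varepsilon{12}.$$
So the regret exceeds $\varepsilon$ with probability at most $1/6$. Apply (3) with $\kappa=1/6$, $Q=KM\le25B$ and $\delta^{-2}=256(s+1)/\varepsilon^2$. For the last claim, take $K=\lceil1/\alpha\rceil$.

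**(c)** Let $m$ be the stated minimum. We may assume $m\ge4$. A needle system of height $10\varepsilon$ and size $m$ is a peak system of height $8\varepsilon$, and $\alpha\log m\le\varepsilon$. By Lemma 5, a sample from the output guesses $i$ with probability at least $\frac23\cdot\frac34=\frac12$. Lemma 6 gives $\sqrt{n/(2m)}\ge1/4$, that is, $n\ge m/8$.

For the corollary, (b) shows that the third statement implies the second, which implies the first. Assume the first, and let $4\le m\le s(\Delta)$. Apply (c) with $\varepsilon=\Delta/10$ and $\alpha=\varepsilon/\log m$. This gives $m\le\mathrm{poly}(d,1/\Delta,\log m)$, and hence $m\le\mathrm{poly}(d,1/\Delta)$. ∎

### A.6 Proof of Theorem 4

The lower bounds follow by concentrating the prompt distribution on one prompt. For the upper bound, we can no longer repeat a query, so we replace replication by regression.

**Lemma 7 (Regression).** *Let Assumption 1 hold and let $\delta>0$. From $N\ge2$ noisy observations at i.i.d. points with law $\nu$, one can find $\hat f\in\mathcal F$ with*
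$$\mathbb E\,\nu(|\hat f-r|>\delta)\le C(\mathcal F,\delta)\frac{\log^2N}{N}.$$

*Proof.* Write the observations as $(x_j,y_j)$, and put $\gamma=\delta/7$. Take a $\gamma$-cover of $\mathcal F$ on the $x_j$, of size $e^H$ with $H=O(\log^2N)$. For cover elements $g,g'$, let $A_{g,g'}=\{j:g(x_j)-g'(x_j)>3\gamma\}$. Put $\beta=2H+\log2N$. Output any $\hat f$ that satisfies
$$\Big|\sum_{j\in A}(y_j-\hat f(x_j))\Big|\le\sqrt{2|A|\beta}$$
for all these sets $A$, or an arbitrary function if there is none. By a Gaussian union bound, $r$ passes these tests with probability at least $1-1/N$.

Assume that it does. Let $g,g'$ approximate $\hat f,r$, and put $A=A_{g,g'}$. On $A$ we have $\hat f-r>\gamma$. So $\gamma|A|\le2\sqrt{2|A|\beta}$, which gives $|A|\le8\beta/\gamma^2$. The set $A$ contains every index where $\hat f-r>5\gamma$. By symmetry, $|\hat f-r|>5\gamma$ on at most $16\beta/\gamma^2$ observations. Apply Lemma 3 with $u=5\gamma$. ∎

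Fix a finite $K$ and $\varepsilon'<\varepsilon$. For a prompt $z$, let $\mathcal A_z$ be Algorithm 2 at accuracy $\varepsilon'$, applied to $p(\cdot\mid z)$ and the class $\{f(z,\cdot)\}$. Section A.3 uses only upper bounds on the peak, needle and covering numbers. So the parameters and the $o(1)$ failure probability can be taken uniform in $z$. By padding, we may assume that $\mathcal A_z$ submits exactly $Q=LM$ designs per round. Set $N=\lceil Qe^{\eta/\alpha}\rceil$.

In round $t$, the learner does the following for each of $N$ fresh prompts $z$. It simulates $\mathcal A_z$, answering its first $t-1$ rounds with $\hat f_1(z,\cdot),\dots,\hat f_{t-1}(z,\cdot)$. It then queries one of the $Q$ designs of round $t$, chosen uniformly. Given the past, these queries are i.i.d. with some law $\nu_t$. Lemma 7 produces $\hat f_t$ from them. On a new prompt, the learner simulates all $K$ rounds in the same way and averages the output over the randomness of $\mathcal A_z$.

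On a new prompt, the probability that some simulated answer errs by more than $\delta$ is at most
$$Q\sum_{t=1}^K\mathbb E\,\nu_t(|\hat f_t-r|>\delta)\le CKQ\,\frac{\log^2N}{N}=o(1).$$
Otherwise the simulation agrees with a run that has a $\delta$-oracle. That run has regret at most $\varepsilon'$ with probability $1-o(1)$.

The regret of $\mathcal A_z$ is never more than $3$. This is clear if it outputs $p$. Otherwise (1) gives $J_r(\hat\pi)\ge J_{\hat f}(\hat\pi)-1\ge J_{\hat f}(\pi_{W_1})-1\ge-2$.

Regret is convex in the model. So by Markov's inequality, the prompt-averaged regret is at most $\varepsilon$ with probability $1-o(1)$. The learner uses $KN$ queries, and $\alpha\log(KN)\to\lambda+2\eta$. Let $\varepsilon'\uparrow\varepsilon$ and take the same limits as in Section A.3. ∎
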